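# The Scalarization Gap on Convex Domains: Universal Lower Bounds and a High-Dimensional Counterexample

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of a random Pareto front can be found by minimizing linear combinations of the criteria. Hsiao, Xu, Calder and Hero proved that for uniform points in a square, asymptotically at least one sixth of the front is missed. We ask how far this extends to independent uniform points in an arbitrary convex body in $\mathbb R^d$. Let $F_n$ be the expected size of the front of $n$ points, and $L_n$ the expected number found by linear combinations.

In the plane we prove $L_n\le\frac23F_n+27$ for every convex body and every $n$, and $\frac23$ is optimal. For each fixed body in any dimension we prove $L_n^{d+1}=O(F_n^d(\ln n)^{d-1})$, with optimal exponents. If $F_n\to\infty$, the lower limit of $L_n/F_n$ is at most $\frac23$, and the upper limit is at most an explicit constant $\kappa_d<1$. No bound below $1$ on the upper limit holds in all dimensions: for every $\varepsilon>0$ and all large $d$, we construct a convex body with $F_n\to\infty$ and $L_n\ge(1-\varepsilon)F_n$ for infinitely many $n$.

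## 1 Introduction

When items are compared under several criteria, the simplest approach is *linear scalarization*, which minimizes a non-negative combination of the criteria. Some Pareto-optimal items are missed by every choice of weights. Their number, the *scalarization gap*, is the theoretical argument given in [1, 2] for using Pareto fronts in anomaly detection.

Hsiao et al. [1] separate two causes of the gap. The domain of the data may be non-convex, or the domain may be convex while the sampled front is not. They illustrate the second cause with the unit square, where they prove that scalarization asymptotically finds between $\frac12$ and $\frac56$ of the front in expectation. In [2] they extend this to the cube in $\mathbb R^d$, and their lower bound on the missed fraction increases with $d$.

The cube is a special domain, since its criteria are independent and its faces are aligned with the partial order. This leaves two questions. Does randomness force a gap on *every* convex domain? If so, how large a gap is guaranteed?

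We answer them for independent uniform samples. With two criteria, the square is the most favorable convex domain for scalarization: a third of the front is always missed, up to an absolute additive constant. With more criteria, suppose that the domain is fixed and the expected front size tends to infinity. Then asymptotically at least a third is missed along a subsequence of sample sizes, and at least a fraction of order $1/d$ is missed at all large sample sizes.

The restriction to a subsequence is necessary. We construct high-dimensional convex domains on which scalarization finds nearly the whole front at infinitely many sample sizes. So neither the constant $\frac16$ of [1] nor any other positive constant is an eventual lower bound on the missed fraction for all such domains.

Section 2 reviews earlier work. Section 3 states the lower bounds on the gap, and Section 4 gives the construction. The proofs are in Appendices A and B.

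## 2 Related work

The closest result is the Scalarization Gap Theorem of [2]. For densities on $[0,1]^d$ that are bounded above, bounded away from zero, and continuous at the origin, it gives
$$\frac{d!}{d^d}-o(1)\le \frac{L_n}{F_n}\le\frac{3d-1}{4d-2}+o(1),\qquad F_n\sim\frac{(\ln n)^{d-1}}{(d-1)!}.$$
The upper bound in [1] comes from finding two sample points, on opposite sides of a Pareto point, whose connecting segment passes below it. Our Lemma 5 builds on this idea.

The two counts have mostly been studied separately. Barndorff-Nielsen and Sobel [3] counted Pareto points for independent criteria. Golin [4] showed that for a fixed planar convex region, $F_n$ is either $\Theta(\sqrt n)$ or $O(\ln n)$. Bai et al. [5] proved limit theorems for planar regions, and Baryshnikov [6] determined the possible growth rates for polytopes.

The points found by scalarization are vertices of the convex hull. Rényi and Sulanke [7] showed that a uniform sample from a convex $r$-gon has $\frac{2r}{3}\ln n+O(1)$ hull vertices on average. By symmetry, $L_n=\frac23\ln n+O(1)$ for the square, so the value $\frac23$ for that domain is classical. Our contribution is its extremality.

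Bárány and Larman [8] related hull vertices to the region covered by small caps, and we follow that approach in proving Theorem 2. Pairing a cap with a polar set of normals is also a tool in polytope approximation [9]. We use a bound of Hayakawa, Lyons and Oberhauser [10] in terms of halfspace depth. We know of no earlier comparison between $L_n$ and $F_n$, beyond $L_n\le F_n$, that covers all convex bodies in $\mathbb R^d$.

## 3 Pareto fronts on convex domains

Let $d\ge2$, and let $\Omega\subset\mathbb R^d$ be a convex body, that is, a compact convex set with non-empty interior. Let $Y_1,\dots,Y_n$ be independent and uniform on $\Omega$. Write $y\le x$ if $y_l\le x_l$ for every $l$.

The *Pareto front* $\mathcal F$ consists of the sample points $x$ for which no other sample point $y$ satisfies $y\le x$. The points found by scalarization are
$$\mathcal L=\bigcup_{\alpha\in\mathbb R^d_+\setminus\{0\}}\ \operatorname*{argmin}_{x\in\{Y_1,\dots,Y_n\}}\alpha\cdot x .$$
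Almost surely $\mathcal L\subset\mathcal F$. We set $F_n=E|\mathcal F|$ and $L_n=E|\mathcal L|$.

### 3.1 Two criteria

**Theorem 1.** *For every convex body $\Omega\subset\mathbb R^2$ and every $n\ge1$,*
$$L_n\le\tfrac23F_n+27 .$$

For the square, $F_n=\ln n+O(1)$ and $L_n=\frac23\ln n+O(1)$, so the coefficient cannot be lowered. The bound is uniform, and $\Omega$ may depend on $n$.

Some additive constant is needed. On a thin triangle around the diagonal with a vertex at the origin, both counts stay close to $1$.

### 3.2 Any number of criteria

The next result shows that scalarization can find a constant fraction of the front only when the front has polylogarithmic size.

**Theorem 2.** *For every convex body $\Omega\subset\mathbb R^d$ there is a constant $C$ such that*
$$L_n^{\,d+1}\le C\,F_n^{\,d}\,(\ln n)^{d-1}\qquad\text{for all }n\ge2 .$$

For the ball, the expected number of hull vertices has order $n^{(d-1)/(d+1)}$ (see [8]). By symmetry, so does $L_n$. Also $F_n=O(n^{(d-1)/d})$, by (1) and (2) below. Hence the exponent of $F_n$ cannot be lowered, even at the cost of further logarithms.

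For the cube, $L_n$ and $F_n$ both have order $(\ln n)^{d-1}$ [2]. Hence the exponent of the logarithm cannot be lowered either.

We now bound the fraction itself. Define
$$\kappa_d=\frac{\sqrt\pi\;\Gamma(2+1/d)}{2^{1+1/d}\,\Gamma(3/2+1/d)} .$$
Then $\kappa_d<1$, and $1-\kappa_d\sim(1-\ln 2)/d$ as $d\to\infty$.

**Theorem 3.** *Let $\Omega\subset\mathbb R^d$ be a convex body with $F_n\to\infty$. Then*
$$\liminf_{n\to\infty}\frac{L_n}{F_n}\le\frac23\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{L_n}{F_n}\le\kappa_d .$$

In particular, if the missed fraction has a limit, that limit is at least $\frac13$. The square shows that $\frac13$ is the best constant valid for all $d$.

No smoothness or product structure is assumed. Instead, the proof uses the Erdős–Szekeres theorem to show that all but a bounded expected number of Pareto points lie coordinatewise between two distant points of $\Omega$. The directions to those two points play the role of the axes of the square.

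## 4 Convex domains with almost no gap

One might expect the upper limit in Theorem 3 to be at most $\frac23$ as well, as it is in the plane. This is false.

**Theorem 4.** *For every $\varepsilon>0$ there is $d_0$ such that for every $d\ge d_0$, some convex body $\Omega\subset\mathbb R^d$ satisfies*
$$F_n\to\infty\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{L_n}{F_n}>1-\varepsilon .$$

For $\varepsilon<\frac13$, Theorem 3 shows that $L_n/F_n$ has no limit on this domain.

### 4.1 The construction

Set
$$\gamma_j=\exp(-2^{j^2}),\qquad \varphi(\gamma)=\sum_{j\ge1}j!\,\min(\gamma,\gamma_j).$$
The function $\varphi$ is continuous, concave and non-decreasing on $[0,\infty)$, with $\varphi(0)=0$. Given integers $m\ge2$ and $p\ge1$, consider the points $(t,r,y,z)$ with $t,r\in[0,1]$ and
$$r\le y_l\le\Big(1+\frac1m\Big)r\quad(1\le l\le m-1),\qquad 0\le z_i\le\varphi\big((tr^m)^{1/(m+1)}\big)\quad(1\le i\le p).$$
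They form a convex body, because a weighted geometric mean is concave. Let $\Omega$ be its image under the invertible linear map to the $d=m+1+p$ criteria
$$t,\quad r,\quad y_1,\dots,y_{m-1},\quad t+r+z_1,\ \dots,\ t+r+z_p .$$

### 4.2 Why the gap closes

The variables $z_i$ rarely affect dominance. Their purpose is to make the density of $(t,r)$ drop steeply below each curve $tr^m=\gamma_j^{m+1}$. At a suitable sample size, almost all of the front then lies in a band just above this curve.

The variables $y_l$ give scalarization many independent trials. A point in the band has a bounded expected number of competitors. When $m$ is large, it is likely that some $y_l$ is near the bottom of its range for this point and near the top for every competitor. A combination of $t$ and this one criterion then selects the point.

## 5 Conclusion

For independent uniform samples, randomness creates a proportional scalarization gap on every convex domain whose expected front size tends to infinity. The optimal guarantee is one third in the plane. In higher dimensions one third is still guaranteed along a subsequence, but no positive constant independent of the dimension is guaranteed at all large sample sizes.

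We have not determined the optimal constants in Theorem 3 for a given $d\ge3$. Like the theorems of [1, 2], our results concern independent points, and they do not cover the dependent dyads used in the anomaly detector.

## Appendix A: Proofs of Theorems 1, 2 and 3

Scale $\Omega$ to have volume $|\Omega|=1$. Constants $c,C>0$ depend only on $\Omega$ and may change from line to line. For $x\in\Omega$, put
$$D(x)=\{y\in\Omega:y\le x\},\qquad u(x)=|D(x)|,\qquad U(t)=|\{x\in\Omega:u(x)\le t\}| .$$
Let $p_n(x)=P(Y_n\in\mathcal L\mid Y_n=x)$, so that $p_n\le(1-u)^{n-1}$. For $n\ge2$, conditioning on one sample point gives
$$L_n=n\int_\Omega p_n,\qquad F_n=n\int_\Omega(1-u)^{n-1}=n(n-1)\int_0^1U(t)(1-t)^{n-2}\,dt. \tag{1}$$
In particular, $nU(1/n)\le eF_n$. We will also use the identity $n(n-1)\int_0^1t(1-t)^{n-2}dt=1$ and the Rogers–Shephard bound $|K-K|\le4^d|K|$ for convex bodies $K$ [11].

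**Lemma 1.** *Let $\phi\ge0$ be concave on $\Omega$ and positive in its interior, and let $G(s)=|\{\phi\le s\}|$. Then $H=1-(1-G)^{1/d}$ is convex and non-decreasing on $[0,\sup\phi)$, with $H(0)=0$. Consequently,*
$$G(s)\le d\,(s/s')\,G(s')\qquad\text{for }0<s\le s'<\sup\phi .$$

*Proof.* The convex sets $\Omega_s=\{\phi>s\}$ satisfy $\Omega_{\lambda s+(1-\lambda)s'}\supset\lambda\Omega_s+(1-\lambda)\Omega_{s'}$. By the Brunn–Minkowski inequality, $|\Omega_s|^{1/d}=1-H(s)$ is concave. The last claim follows because $H(s)/s$ is non-decreasing and $H\le G\le dH$. ∎

The sets $D(x)$ satisfy the same kind of inclusion, so $u^{1/d}$ is concave. Lemma 1 gives
$$U(s)\le d\,(s/t)^{1/d}\,U(t)\qquad\text{for }0<s\le t<\max u. \tag{2}$$

### A.1 Proof of Theorem 1

**Lemma 2.** *Let $d=2$. Suppose an interior point $z$ is the midpoint of a chord $PP'$ that cuts off a cap of area $t$. Let $QR$ be another chord through $z$, with $Q$ in the cap. Then $|zR|\ge(1-4t)|zQ|$.*

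*Proof.* Choose affine coordinates with $z=0$, $P=(-1,0)$, $P'=(1,0)$, $Q=(0,-1)$ and $R=(0,q)$. We may assume $q<1$.

Let $(a,b)\in\Omega$ with $a,b\ge0$. The segments joining this point to $P$ and to $Q$ cross the axes inside $\Omega$, so $b\le q(1+a)$ and $a\le1+b$. Together with $b\ge0$, these inequalities define a triangle of area $2q/(1-q)$. The same argument applies when $a\le0$.

The cap contains the triangle $PQP'$, which has area $1$ in these coordinates. Therefore $(1-t)/t\le4q/(1-q)$, and so $q\ge(1-t)/(1+3t)\ge1-4t$. ∎

*Proof of Theorem 1.* Assume $n\ge2$.

**Step 1: a formula for $L_n$.** For an interior point $z$ and $\theta\in[0,\pi/2]$, let
$$A(z,\theta)=|\{y\in\Omega:(\cos\theta,\sin\theta)\cdot(y-z)\le0\}|,\qquad f_z(\theta)=(1-A(z,\theta))^{n-1}.$$
Suppose $z$ divides the chord bounding this cap into pieces of lengths $\rho_1$ and $\rho_2$. The function $A$ is $C^1$ in $\theta$, with $|\partial_\theta A|=\frac12|\rho_1^2-\rho_2^2|$. As $z$ runs along a chord of length $w$, this quantity integrates to $w^3/4$.

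Almost surely, $|\mathcal L|-1$ is the number of hull edges whose inward normal lies in the positive quadrant. Parametrize a pair of points by the angle $\theta$ and offset $\zeta$ of their line, and by their positions $s,s'$ on it. The Jacobian is $|s-s'|$, which integrates over the chord to $w^3/3$. Hence
$$L_n-1=\binom n2\int_0^{\pi/2}\!\!\int\frac{w^3}3(1-A)^{n-2}\,d\zeta\,d\theta=\frac{2n}3\int_\Omega\operatorname{TV}(f_z)\,dz, \tag{3}$$
where TV denotes total variation on $[0,\pi/2]$.

**Step 2: bounding the variation.** The critical angles of $A(z,\cdot)$ are those whose chord is bisected by $z$. Let $Z$ be the set of points that have a critical angle in $[0,\pi/2]$. For $z\in Z$, let $b(z)$ be the least critical value. If $z\notin Z$, then $f_z$ is monotone and $\operatorname{TV}(f_z)\le f_z(0)+f_z(\pi/2)$.

Let $z\in Z$. Let $\theta_1$ and $\theta_2$ be the first and last critical angles, and let $\theta_*$ be a critical angle with value $t=b(z)$. Then $A\ge t$ on $[\theta_1,\theta_2]$.

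As $\theta$ moves away from $\theta_*$ in either direction, $A$ changes at the rate $\frac12(|zR|^2-|zQ|^2)$, in the notation of Lemma 2. This rate is at least $-8t\cdot\frac12|zQ|^2$. The segments $zQ$ for the two directions sweep disjoint parts of the cap. So the total decrease of $A$ is at most $8t^2$. Within $[\theta_1,\theta_2]$, the total increase of $f_z$ away from $\theta_*$ is therefore at most
$$8(n-1)t^2(1-t)^{n-2}\le16/n,$$
where we used $\binom n2t^2(1-t)^{n-2}\le1$.

The variation on $[\theta_1,\theta_2]$ is thus at most $2f_z(\theta_*)-f_z(\theta_1)-f_z(\theta_2)+32/n$. On each of the two remaining intervals $f_z$ is monotone. Hence
$$\operatorname{TV}(f_z)\le2(1-b(z))^{n-1}+f_z(0)+f_z(\pi/2)+32/n .$$
For fixed $\theta$, the variable $A(Y_1,\theta)$ is uniform on $[0,1]$, so $n\int_\Omega f_z(\theta)\,dz=1$. Now (3) gives
$$L_n\le1+\frac23\Big(2n\int_Z(1-b)^{n-1}+34\Big). \tag{4}$$

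**Step 3: a reflection.** Let $W(t)=|\{z\in Z:b(z)\le t\}|$. We claim that
$$2W(t)\le U(t)+5t. \tag{5}$$

Fix a horizontal chord $QR$, with $Q$ on the left. Let $\omega$ be the length of its intersection with the vertical cap of area $t$ at the left of $\Omega$. Suppose $z\in QR\cap Z$ has $b(z)\le t$. Let $PP'$ be the corresponding bisected chord, with $P_1\le P'_1$, and let $K$ be its cap. Put
$$\lambda=|Qz|,\qquad k=\min(\lambda,\ z_1-P_1,\ |zR|).$$

First we show that $u(z+(k,0))\le t$. If $PP'$ is horizontal or vertical, then $D(z+(k,0))\subset K$. Otherwise, let $-\sigma$ be its slope. The part of $D(z+(k,0))$ outside $K$ lies in the triangle with vertices $z$, $z+(k,0)$ and $z+(k,-\sigma k)$. The reflection of this triangle through $z$ lies in the triangle $zQP\subset K$. It also lies above the line $QR$, so it meets $D(z+(k,0))$ in a null set. This proves $u(z+(k,0))\le|K|\le t$.

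Next we bound $k$ from below. We have $|zR|\ge(1-4t)\lambda$, by Lemma 2 or, if $PP'=QR$, trivially. If $P_1>Q_1$, then $\Omega\cap\{y_1\le P_1\}\subset K$. Indeed, a segment from $Q$ to a point of this set outside $K$ would cross the line $PP'$ to the left of $P$. Thus $P_1-Q_1\le\omega$ in every case, which gives $z_1-P_1\ge\lambda-\omega$.

Since $u$ is monotone, the section of $\{u\le t\}$ along $QR$ has length at least
$$\lambda+k\ge2\lambda-4t|QR|-\omega .$$
The section of $\{b\le t\}$ has length at most the supremum of the possible values of $\lambda$. Integrating over horizontal chords proves (5).

By (5) and (1), $2n\int_Z(1-b)^{n-1}\le F_n+5$. Substituting in (4) gives $L_n\le\frac23F_n+27$. ∎

### A.2 Proof of Theorem 2

For an interior point $x$, define
$$v(x)=\min_{\alpha\in\mathbb R^d_+\setminus\{0\}}|\{y\in\Omega:\alpha\cdot(y-x)\le0\}| .$$

**Lemma 3.** *For $0<t\le1$,*
$$\int_{\{v\le t\}}u\le C\,t^2\,(\ln(2/t))^{d-1}.$$

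*Proof.* We may assume $4^dt<1$. For $\alpha\neq0$, put
$$\phi_\alpha(y)=\alpha\cdot y-\min_{y'\in\Omega}\alpha\cdot y',\qquad K(\alpha,s)=\{y\in\Omega:\phi_\alpha(y)\le s\}.$$
A homothety centered at a minimizer shows that $|K(\alpha,4)|\le4^d|K(\alpha,1)|$.

Fix $x$ with $v(x)\le t$. Enlarge a minimal cap and rescale its normal. This gives $\alpha\in\mathbb R^d_+$ such that $K=K(\alpha,1)$ contains $x$ and has volume $t$. Lemma 1 gives $t\le d/\sup\phi_\alpha$, so $|\alpha|\le C/t$. Let $S=K-K$.

**Perturbing the weights.** Suppose $|(\beta-\alpha)\cdot y|\le\frac12$ for all $y\in S$. Let $o$ minimize $\phi_\alpha$. For $y\in\Omega$, the point $o+(y-o)/\max(1,\phi_\alpha(y))$ lies in $K$. Hence
$$|\beta\cdot(y-o)-\phi_\alpha(y)|\le\tfrac12\max(1,\phi_\alpha(y)).$$
It follows that the minimum of $\beta\cdot(y-o)$ over $\Omega$ lies in $[-\frac12,0]$, and then that
$$K\subset K(\beta,2)\subset K(\alpha,4). \tag{6}$$

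Fix $\delta>0$ such that $\delta|\sum_ly_l|\le\frac14$ on $\Omega-\Omega$. Let
$$\alpha'=\alpha+\delta(1,\dots,1),\qquad B=\prod_l[-\alpha'_l,\alpha'_l].$$
Write $S^\circ$ for the polar body of $S$. By (6), each $\beta\in\alpha'+\frac14(S^\circ\cap B)$ satisfies $x\in K(\beta,2)$ and belongs to
$$\mathcal A=\{\beta\in[3\delta/4,\,C/t]^d:\ t\le|K(\beta,2)|\le4^dt\}.$$
The set $\mathcal A$ does not depend on $x$. With $d\nu=d\beta/(\beta_1\cdots\beta_d)$, we obtain
$$\nu\{\beta\in\mathcal A:x\in K(\beta,2)\}\ \ge\ c\,\frac{|S^\circ\cap B|}{|B|}\ \ge\ c\,\frac{|S\cap B^\circ|}{|S|}\ \ge\ c\,\frac{u(x)}t. \tag{7}$$

For the second inequality, use John's theorem to replace $S$ and $B^\circ$ by ellipsoids. After a linear change of variables, the second is the unit ball and the first has semi-axes $a_1,\dots,a_d$. Both ratios are then comparable to $\prod_i\min(1,1/a_i)$, with constants depending only on $d$.

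For the third inequality, note that $D(x)\subset K$, and that $\sum_l\alpha'_l|y_l-x_l|=\alpha'\cdot(x-y)\le\frac54$ for $y\in D(x)$. So $D(x)-x\subset\frac54(S\cap B^\circ)$. Also $|S|\le4^dt$.

**Counting the weights.** Integrating (7) over $x$ and applying Fubini's theorem gives
$$\int_{\{v\le t\}}u\le Ct^2\,\nu(\mathcal A).$$
Suppose $\beta$ and $\lambda\beta$ both lie in $\mathcal A$, with $\lambda\ge1$. Lemma 1 gives $t\le|K(\beta,2/\lambda)|\le d\,4^dt/\lambda$, so $\lambda\le d\,4^d$.

The measure $\nu$ is Lebesgue measure in the coordinates $\ln\beta_1$ and $\ln(\beta_l/\beta_1)$, $l\ge2$. On $\mathcal A$, each of the last $d-1$ coordinates lies in an interval of length $C\ln(2/t)$. Once they are fixed, the first lies in an interval of bounded length. Thus $\nu(\mathcal A)\le C(\ln(2/t))^{d-1}$. ∎

*Proof of Theorem 2.* We use the following result [10, Theorem 14 in the arXiv version]. If a probability measure on $\mathbb R^d$ gives mass at least $a>0$ to every closed halfspace containing $x$, then $x$ lies in the convex hull of $N\ge3d/a$ independent samples with probability greater than $1-2^{-d}$.

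Apply this to the measure with mass $\frac12$ spread uniformly on $\Omega$ and mass $\frac1{2d}$ at each point $x+e_l$, where $e_1,\dots,e_d$ is the standard basis. We may take $a=v(x)/(2d)$. So for $N=\lceil6d^2/v(x)\rceil$,
$$P\big(x\in\operatorname{conv}(Y_1,\dots,Y_N)+\mathbb R^d_+\big)\ge\tfrac12 .$$
By Fubini's theorem, almost every $x$ has probability zero of lying on the boundary of this convex set. An interior point of the set cannot belong to $\mathcal L$. Splitting the sample into blocks of size $N$ therefore gives
$$p_n(x)\le Ce^{-cnv(x)}\qquad\text{for almost every }x. \tag{8}$$

It suffices to treat large $n$, so assume $1/n<\max u$. Let $\ell=(\ln n)^{d-1}$, and for $1\le j\le n$ let $V_j=n|\{v\le j/n\}|$. If $V_j>0$, then Lemma 3 and Markov's inequality give
$$nU(s)\ge V_j/2\qquad\text{for }s=\frac{Cj^2\ell}{nV_j}.$$
If $s>1/n$, then $V_j\le Cj^2\ell$. Otherwise (2) gives $V_j/2\le d(ns)^{1/d}eF_n$, and so $V_j^{d+1}\le Cj^2\ell F_n^d$. Combining the two cases with (8),
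$$L_n\le C\sum_je^{-cj}V_j\le C\big(\ell+(\ell F_n^d)^{1/(d+1)}\big).$$
This proves the theorem when $F_n\ge\ell$. When $F_n<\ell$, the theorem follows from $L_n\le F_n$. ∎

### A.3 Proof of Theorem 3

Let $E_1,E_2$ be independent standard exponential variables, and define
$$h(z)=P(4E_1E_2\ge z^2)=\int_0^\infty e^{-s-z^2/(4s)}\,ds=zK_1(z),$$
where $K_1$ is the modified Bessel function. The function $h$ decreases continuously from $1$ to $0$. By [12, 6.621.3], for $\beta>0$,
$$\frac1{\Gamma(\beta)}\int_0^\infty z^{\beta-1}e^{-z}h(z)\,dz=\frac{\sqrt\pi\,\Gamma(2+\beta)}{2^{1+\beta}\,\Gamma(3/2+\beta)}. \tag{9}$$
This equals $\frac23$ at $\beta=1$ and $\kappa_d$ at $\beta=1/d$. It is less than $1$ because $h(z)<1$ for $z>0$.

Fix $M>2$ and an interior point $x$. Call $y\in\Omega$ *far from* $x$ if $y-x\notin M(D(x)-D(x))$. Call $x$ *regular* if there are $y,y'\in\Omega$, both far from $x$, such that $x_l$ lies strictly between $y_l$ and $y'_l$ for every $l$.

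**Lemma 4.** *The irregular points with $u\le t$ have volume at most $CM^dt$. Hence irregular points contribute at most $CM^d$ to $F_n$.*

*Proof.* Let $B$ be this set, and let $N=2^{2^{d-1}}+1$. Suppose $|B|>N^2(4M)^dt$, and draw $N$ independent uniform points from $B$. A given point fails to be far from another given point with probability at most $(4M)^dt/|B|$. So there is an outcome in which each point is far from every other, and no two share a coordinate.

Sort these points by their first coordinate. By the Erdős–Szekeres theorem [13], any sequence of $k^2+1$ distinct numbers has a monotone subsequence of length $k+1$. Apply this to each remaining coordinate in turn. Three points remain, and they are monotone in every coordinate. The middle one is regular, a contradiction.

The last claim follows by integrating as in (1). ∎

**Lemma 5.** *Let $0<\eta\le\frac12$, $T\ge1$ and $M=(2T+2)/\eta$. Uniformly over regular points $x$, with $u=u(x)$,*
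$$p_n(x)\le(1-u)^{n-1}\Big[h\big((1-\eta)^{d+1}nu\big)+2e^{-cTnu}+o(1)\Big]\qquad\text{as }n\to\infty,$$
*where $c>0$ depends only on $d$.*

*Proof.* Translate $x$ to the origin, and write $D=D(x)$. Shrink the two far points towards the origin to get vectors $r,r'$ on the boundary of $D-D$. Then $Mr,Mr'\in\Omega$, and $r_lr'_l<0$ for every $l$. Each vector has a positive coordinate, since a far point is not in $D$. Define the convex functions
$$g(y)=\max_{l:\,r_l>0}\frac{y_l}{r_l},\qquad g'(y)=\max_{l:\,r'_l>0}\frac{y_l}{r'_l}.$$
Then $D=\Omega\cap\{g\le0,\ g'\le0\}$. Also $g(y+sr)=g(y)+s$, while $g'(y+sr)$ decreases in $s$. Here and below, each statement also holds with primed and unprimed symbols exchanged.

We first note that
$$1\le\max_D|g|\le2 .$$
The lower bound holds because $r\in D-D$. For the upper bound, let $y\in D$. The point $y/2+sr$ lies in $D$ for $0\le s\le\frac12\min(M,|g(y)|)$. For such $s$ we have $sr\in D-D$, so $s\le1$. Since $M>2$, this gives $|g(y)|\le2$.

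**Two blocking regions.** Let $D_0=(1-\eta)D$, which has volume $u_0=(1-\eta)^du$. Consider the lines $\lambda$ parallel to $r$ that meet $D_0$. Use $g$ as the coordinate along them, and write Lebesgue measure as $dg\,d\lambda$.

By convexity, $D_0+[0,\eta M]\,r\subset\Omega$. So each line stays in $\Omega$ from $D_0$ up to $g=2T$. Its point with $g=0$ lies in $D$. Let $\tau(\lambda)\in[0,2]$ be the value of $-g'$ there, and put $a=\int\tau\,d\lambda$.

For $0<\sigma\le T$, let $A_\sigma$ consist of the points on these lines with $0<g\le\sigma\tau(\lambda)$. Then $A_\sigma\subset\Omega\setminus D$ and $|A_\sigma|=\sigma a$. On $A_\sigma$ we have
$$g'<0<g\le\sigma|g'|.$$
Define $a'$ and $A'_\sigma$ symmetrically. The signs of $g$ and $g'$ show that $A_T$ and $A'_T$ are disjoint.

Suppose $y\in A_\sigma$ and $y'\in A'_{\sigma'}$, with $\sigma\sigma'<1$. Then $g(y)g'(y')<|g'(y)|\,|g(y')|$. By convexity, both $g$ and $g'$ are negative at some point of the segment $yy'$. All coordinates of that point are negative. So two such sample points exclude $x$ from $\mathcal L$.

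**The size of the regions.** On $\lambda\cap D_0$ we have $|g'|\le\tau(\lambda)$. Hence, for every $\sigma>0$, the part of $D_0$ where $|g|\le\sigma|g'|$ has volume at most $\sigma a$. Symmetrically, the rest has volume at most $a'/\sigma$. Optimizing over $\sigma$ gives
$$aa'\ge u_0^2/4. \tag{10}$$

Each chord $\lambda\cap D_0$ has $g$-length at most $1$. The function $|g'|$ is homogeneous and concave on $D$, with maximum at least $1$, so its mean over $D$ is at least $1/(d+1)$. Therefore
$$a\ge\int_{D_0}|g'|\ge\frac{(1-\eta)^{d+1}}{d+1}\,u, \tag{11}$$
and the same bound holds for $a'$.

**The probability.** Condition on the event that the other $n-1$ points avoid $D$, which has probability $(1-u)^{n-1}$. They are then independent and uniform on $\Omega\setminus D$. Let $n'=(1-\eta)n$. We can couple them so that they contain a Poisson process of intensity $n'$ on $\Omega\setminus D$, except with probability at most $P(\mathrm{Poisson}(n')\ge n)=o(1)$.

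Consider the least values of $\sigma$ at which $A_\sigma$ and $A'_\sigma$ contain a Poisson point. They are distributed as $E_1/(n'a)$ and $E_2/(n'a')$, censored at $T$. If $x\in\mathcal L$, then either one of them exceeds $T$ or their product is at least $1$. By (11), the first event has probability at most $2e^{-cTnu}$. By (10), the second has probability at most $h(n'u_0)$. ∎

*Proof of Theorem 3.* Put $G_n=n\int_\Omega(1-u)^{n-1}h(nu)$. We first show that
$$L_n\le G_n+o(F_n). \tag{12}$$

Fix $\varepsilon>0$. Since $h$ is uniformly continuous as a function of $\ln z$, we can choose $\eta$ with $h((1-\eta)^{d+1}z)\le h(z)+\varepsilon$ for all $z$. By (2), for $\delta\le1$ and large $n$, the points with $nu\le\delta$ contribute at most
$$nU(\delta/n)\le ed\,\delta^{1/d}F_n$$
to $L_n$. Choose $\delta$ so that this is at most $\varepsilon F_n$. Then choose $T$ with $2e^{-cT\delta}\le\varepsilon$. Lemmas 4 and 5 give
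$$L_n\le G_n+(3\varepsilon+o(1))F_n+CM^d.$$
Since $F_n\to\infty$, this proves (12).

**The upper limit.** Apply Lemma 1 to $\phi=u^{1/d}$, and fix a small $s_0>0$. On $[0,s_0]$, the variable $\phi(Y_1)$ has density $d(1-H)^{d-1}H'$, where $H'$ is non-decreasing. Points with $\phi>s_0$ contribute $o(1)$ to $G_n$.

The function $h(ns^d)$ decreases in $s$. Chebyshev's integral inequality, with weight $(1-s^d)^{n-1}$, therefore gives
$$\frac{G_n}{F_n}\le(1-H(s_0))^{1-d}\,\frac{\int_0^{s_0}(1-s^d)^{n-1}h(ns^d)\,ds}{\int_0^{s_0}(1-s^d)^{n-1}\,ds}+o(1).$$
Substitute $z=ns^d$. By dominated convergence and (9), the quotient of integrals tends to $\kappa_d$. Letting $s_0\to0$ and using (12) proves the bound.

**The lower limit.** Suppose that $L_n\ge(\frac23+\varepsilon)F_n$ for some $\varepsilon>0$ and all large $n$. Theorem 2 then gives $F_n=O((\ln n)^{d-1})$. So the series
$$\mathcal Z(s)=\sum_{n\ge1}n^{-1-s}F_n=\int_\Omega\sum_{n\ge1}n^{-s}(1-u)^{n-1}$$
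is finite for $s>0$, and tends to infinity as $s\downarrow0$.

As $(s,u)\to(0,0)$, dominated convergence for Riemann sums gives
$$u\sum_{n\ge1}(nu)^{-s}(1-u)^{n-1}h(nu)\to\int_0^\infty e^{-z}h(z)\,dz=\frac23 .$$
Without the factor $h(nu)$, the limit is $1$. Choose $u_1>0$ such that the ratio of these two sums is at most $\frac23+\frac\varepsilon2$ whenever $0<s,u\le u_1$. Points with $u>u_1$ contribute at most $1/u_1$ to $\mathcal Z(s)$. Using (12), as $s\downarrow0$,
$$\sum_{n\ge1}n^{-1-s}L_n\le\Big(\frac23+\frac\varepsilon2+o(1)\Big)\mathcal Z(s).$$
But the left side is at least $(\frac23+\varepsilon)\mathcal Z(s)-O(1)$, a contradiction. ∎

## Appendix B: Proof of Theorem 4

We use the body of Section 4.1.

### B.1 Selection of parameters

Fix $0<\epsilon<\frac1{10}$, and put $s_*=e/(1-\epsilon)$. Choose the remaining parameters in this order.

1. Choose $\Lambda$ such that $s_*\int_1^\infty e^{-\Lambda(z-1-\ln z)}\,dz\le\epsilon$, and put $N=\lceil8\Lambda/\epsilon\rceil$.
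2. Choose $m>2/\epsilon$ such that $(1-\epsilon^{N+1})^{m-1}\le\epsilon$.
3. Take any $p$ for which $q=p/(m+1)$ satisfies $1/(q+1)\le\epsilon$ and $8\Lambda e^{-q\epsilon}<\epsilon$.

Every sufficiently large dimension arises in this way. The body is now fixed, and implied constants may depend on it.

Write $\rho=r^m$ and $y_l=r(1+w_l/m)$. For a uniform point, the $w_l$ are independent and uniform on $[0,1]$, and they are independent of $(t,\rho)$. The pair $(t,\rho)$ has density $\Psi(t\rho)$ on $[0,1]^2$, where $\Psi(\sigma)$ is proportional to $\varphi(\sigma^{1/(m+1)})^p$.

**The front grows.** The function $\Psi$ is non-decreasing, and concavity of $\varphi$ gives $\Psi(\sigma/2)\ge2^{-q}\Psi(\sigma)$. Choose $\sigma_n\to0$ with $n\sigma_n\Psi(\sigma_n)=1$. The expected number of points with $t\rho\in[\sigma_n/2,\sigma_n]$ is at least $2^{-q-1}\ln(1/\sigma_n)$. Each is undominated in the criteria $(t,r)$, and hence Pareto-optimal, with probability at least $(1-1/n)^{n-1}$. So $F_n\to\infty$.

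**The sample sizes.** Put
$$s_j=\gamma_j^{m+1},\qquad T_j=\ln(1/s_j)=(m+1)2^{j^2},\qquad S_j=\varphi(\gamma_j)/\gamma_j.$$
In the series for $\varphi(s\gamma_j)$, the terms before the $j$th sum to at most $2(j-1)!\,s\gamma_j$. The terms after it sum to $o(\gamma_j)$. Hence $S_j\sim j!$, and
$$\psi_j(s):=\frac{\Psi(ss_j)}{\Psi(s_j)}\to\min(s,1)^q$$
uniformly on bounded intervals. Monotonicity and concavity also give $\psi_j\le1$ on $[0,1]$, and
$$1\le\psi_j(s)\le s^q\quad(s\ge1),\qquad \varphi(\gamma)\le S_j\gamma\quad(\gamma\ge\gamma_j). \tag{13}$$

Let $c_j=s_j\Psi(s_j)$ and $n_j=\lceil\Lambda/c_j\rceil+1$. Then $(n_j-1)c_j\ge\Lambda$ and $n_jc_j\to\Lambda$. From now on the sample size is $n_j$.

Call $s=t\rho/s_j$ the *level* of a point. The intensity of sample points in the coordinates $(s,t)$ is
$$n_jc_j\,\psi_j(s)\,ds\,\frac{dt}t,\qquad ss_j\le t\le1. \tag{14}$$
Integrating over $t$ gives $n_jc_j\psi_j(s)(T_j-\ln s)_+\,ds$.

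Given a sample point $x$ with first coordinate $t_0$ and level $s$, we use the local coordinates
$$a=t/t_0,\qquad b=\rho\,t_0/s_j .$$
In these coordinates $x$ is at $(1,s)$. Every other point has level $ab$, and has density $c_j\psi_j(ab)$ on a rectangle containing $[0,1]\times[0,s]$.

### B.2 Upper bound on the size of the front

Define $\tau(\sigma)=1$ for $\sigma\le s_*$, and
$$\tau(\sigma)=\exp\Big(-\Lambda\Big(\frac\sigma{s_*}-1-\ln\frac\sigma{s_*}\Big)\Big)\qquad\text{for }\sigma>s_* .$$
For $\sigma\le s$, let $R_\sigma=[0,1-\epsilon]\times[0,\sigma/e]$. When $\sigma>s_*$, the part of $R_\sigma$ with $ab\ge1$ has area $\sigma/s_*-1-\ln(\sigma/s_*)$. By (13), $R_\sigma$ contains no other sample point with probability at most $\tau(\sigma)$.

Let $x$ have variables $(t,r,y,z)$ and level $s>s_*$, and put $\gamma=(tr^m)^{1/(m+1)}$. A point $x'$ in $R_s$ has $t'\le(1-\epsilon)t$ and $r'\le e^{-1/m}r$. Hence $y'_l\le r\le y_l$ for all $l$. Put $\eta=\min(\epsilon,1-e^{-1/m})$. Then $x'$ dominates $x$ in all $d$ criteria as soon as
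$$z'_i\le\eta\max(t,r)\qquad\text{for all }i. \tag{15}$$

Call $x$ *balanced* if $S_j\gamma>\eta\max(t,r)$. By (13), $z'_i\le\varphi(\gamma)\le S_j\gamma$. So if $x$ is not balanced, then (15) holds, and $x$ is Pareto-optimal with probability at most $\tau(s)$.

Now let $x$ be balanced. Then $|\ln(t/r)|\le(m+1)\ln(S_j/\eta)$. At each level, this confines $\ln t$ to an interval of length $O(\ln S_j)$.

Put $\theta=(\eta/S_j)^{m+1}\le1$. If $\theta s>s_*$ and $x'$ lies in $R_{\theta s}$, then (13) gives
$$z'_i\le S_j\theta^{1/(m+1)}\gamma=\eta\gamma\le\eta\max(t,r).$$
So $x$ is Pareto-optimal with probability at most $\tau(\theta s)$. This bound is trivially valid when $\theta s\le s_*$. By (14), balanced points contribute to $F_{n_j}$ at most
$$O(\ln S_j)\int_1^\infty s^q\,\tau(\theta s)\,ds=O(\theta^{-q-1}\ln S_j)=(j!)^{O(1)}=o(T_j).$$

For all other points, apply (13), (14) and dominated convergence. This gives
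$$\limsup_{j\to\infty}\frac{F_{n_j}}{\Lambda T_j}\le\int_0^\infty\min(s,1)^q\,\tau(s)\,ds\le\frac e{1-\epsilon}-1+2\epsilon. \tag{16}$$

### B.3 Lower bound for scalarization

Condition on the pair $(t,\rho)$ of a sample point $x$ with level $s\in[1,e^{1-4\epsilon}]$. Put $r_0=(s_j/t_0)^{1/m}$. For $1\le l\le m-1$, define
$$\Phi_l=\frac t{t_0}-1+m\Big(\frac{y_l}{r_0}-1\Big)=a-1+m\Big(b^{1/m}\big(1+\tfrac{w_l}m\big)-1\Big).$$
Up to an additive constant, this is a non-negative combination of two criteria.

We use the elementary bounds $\xi\le m(e^{\xi/m}-1)$ for all real $\xi$, and $m(e^{\xi/m}-1)\le\xi+1/m$ for $0\le\xi\le1$. The first gives, at every point,
$$\Phi_l\ge a-1+\ln b+m\ln(1+w_l/m)\ge a-1+\ln b+\max(0,\,w_l-1/m). \tag{17}$$
The second gives
$$\Phi_l(x)\le1-3\epsilon+1/m\qquad\text{if }w_l(x)\le\epsilon. \tag{18}$$

Call another sample point a *competitor* if $a+\ln b\le2$. By (17), any other point that is not a competitor has $\Phi_l>1$ for all $l$.

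The region $\{a,b>0:a+\ln b\le2\}$ has area $e^2<8$, and $ab\le e$ on it. For large $j$, uniformly in $x$, the expected number of competitors is therefore at most $8\Lambda$. The expected number with level at most $e^{-\epsilon}$ is at most $8\Lambda e^{-q\epsilon}+o(1)\le\epsilon$. So with probability at least $1-2\epsilon$, there are at most $N$ competitors, and each satisfies
$$a-1+\ln b\ge\ln(ab)>-\epsilon .$$

This event depends only on the pairs $(t,\rho)$. Condition on those pairs, and suppose the event holds. Call an index $l$ *good* if $w_l(x)\le\epsilon$ and every competitor has $w_l\ge1-\epsilon$. The indices are good independently, each with probability at least $\epsilon^{N+1}$. By the choice of $m$, a good index exists with probability at least $1-\epsilon$.

For a good index $l$, (17) and (18) show that every competitor has
$$\Phi_l\ge1-2\epsilon-1/m>1-3\epsilon+1/m\ge\Phi_l(x).$$
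Thus $x$ minimizes $\Phi_l$ over the whole sample. We conclude that $x\in\mathcal L$ with probability at least $1-3\epsilon$. By (14),
$$\liminf_{j\to\infty}\frac{L_{n_j}}{\Lambda T_j}\ge(1-3\epsilon)(e^{1-4\epsilon}-1). \tag{19}$$

The right sides of (16) and (19) both tend to $e-1$ as $\epsilon\to0$. Taking $\epsilon$ small enough in terms of $\varepsilon$ proves Theorem 4. ∎

## References

[1] K.-J. Hsiao, K. S. Xu, J. Calder and A. O. Hero III. Multi-criteria anomaly detection using Pareto depth analysis. *Advances in Neural Information Processing Systems 25*, 2012. arXiv:1110.3741.

[2] K.-J. Hsiao, K. S. Xu, J. Calder and A. O. Hero III. Multi-criteria similarity-based anomaly detection using Pareto depth analysis. *IEEE Trans. Neural Netw. Learn. Syst.* 27, 2016. arXiv:1508.04887.

[3] O. Barndorff-Nielsen and M. Sobel. On the distribution of the number of admissible points in a vector random sample. *Theory Probab. Appl.* 11, 1966.

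[4] M. J. Golin. Maxima in convex regions. *Proc. 4th ACM-SIAM Symposium on Discrete Algorithms*, 352–360, 1993.

[5] Z.-D. Bai, H.-K. Hwang, W.-Q. Liang and T.-H. Tsai. Limit theorems for the number of maxima in random samples from planar regions. *Electron. J. Probab.* 6, no. 3, 2001.

[6] Yu. Baryshnikov. On expected number of maximal points in polytopes. *DMTCS Proceedings, Conference on Analysis of Algorithms*, 2007.

[7] A. Rényi and R. Sulanke. Über die konvexe Hülle von $n$ zufällig gewählten Punkten. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 2, 1963.

[8] I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35, 1988.

[9] R. Arya, S. Arya, G. D. da Fonseca and D. M. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. *ACM Trans. Algorithms* 18, 2022.

[10] S. Hayakawa, T. Lyons and H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. *Probab. Theory Related Fields* 185, 2023. arXiv:2101.04250.

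[11] C. A. Rogers and G. C. Shephard. The difference body of a convex body. *Arch. Math.* 8, 1957.

[12] I. S. Gradshteyn and I. M. Ryzhik. *Table of Integrals, Series, and Products*, 7th edition. Academic Press, 2007.

[13] P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Math.* 2, 1935.
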